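# A short proof of how many candidates make weighted elections hard to manipulate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conitzer, Lang and Sandholm determined, for nine voting protocols, how many candidates make manipulation by a weighted coalition NP-complete. We give a short, self-contained proof of their whole classification, including the entries they quote from earlier work. The model is the one in their proofs: the coalition knows the other votes, and ties go against it. The central case is the randomized cup with at most six candidates. We show that any coalitional vote can be replaced by a unanimous one that does at least as well on every schedule, so no probabilities have to be compared. The same arguments settle the entry they left open: destructive manipulation of the randomized cup is in P for at most six candidates and NP-complete for each larger fixed number.

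## 1 Introduction

A group that decides by voting must expect some of its members to misreport their preferences. With three or more possible winners, only dictatorships among deterministic protocols never reward this [7, 11]. A protocol may still make a profitable misreport hard to find. The first results of this kind let the number of candidates grow [1, 2]. Conitzer and Sandholm [4] showed that a constant number can suffice when the manipulators form a weighted coalition.

Conitzer, Lang and Sandholm [3] then found the exact thresholds. Making a chosen candidate win becomes hard at 3, 4 or 7 candidates, or never, depending on the protocol. Their paper omits the proof that the randomized cup is easy with six candidates, and [4] only sketches its hardness with seven. The full treatment is the journal version [5], which is the closest earlier work. Hemaspaandra and Hemaspaandra [8] classified all scoring protocols, which covers plurality, Borda and veto.

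This paper reproves the classification using only the NP-completeness of PARTITION. It makes three simplifications.

- **The randomized cup.** For six candidates, the pairwise results worth preserving form an acyclic graph, because a two-element set has only two one-element subsets. The whole coalition can therefore vote a topological order. There are no cases on the tree, on the favorite's position, or on how many rivals beat the favorite. For seven candidates we keep the tournament of [4], and replace its case analysis by showing that only one bracket matters.
- **Copeland and maximin.** One argument replaces the four cases and the two cases used in [3] for three candidates.
- **Shared reductions.** One instance, taken from [3], gives all the hardness results for STV and plurality with runoff. One reduction serves Borda and veto. One gadget, extracted from the maximin reduction of [4], serves maximin and the randomized cup.

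Proving easiness through unanimous votes is the idea of [3]. As we recall it, the six-candidate proof in [5] also divides the rivals according to whether the favorite beats them, ranks one group above the other, and then argues by cases. We claim no novelty for that division, and we have not compared the two proofs line by line. The Copeland reduction and the algorithms for arbitrarily many candidates follow [4], and are included for completeness.

Sections 2 and 3 give the definitions, Section 4 the proofs, and Section 5 a summary.

## 2 Voting protocols

There are $m$ candidates. A vote is a ranking of them, with a positive integer weight written in binary. The *margin* $D(x,y)$ is the weight ranking $x$ above $y$ minus the weight ranking $y$ above $x$. We say that $x$ *beats* $y$ if $D(x,y)>0$. In the first three items below, the highest score wins.

- *Scoring protocols.* Position $i$ earns $\alpha_i$ points per unit of weight. *Plurality* uses $(1,0,\dots,0)$, *veto* uses $(1,\dots,1,0)$, and *Borda* uses $(m-1,\dots,1,0)$.
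- *Maximin.* The score of $x$ is $\min_{y\ne x}D(x,y)$.
- *Copeland.* The score of $x$ is the number of candidates it beats minus the number that beat it.
- *STV.* Until one candidate remains, delete a candidate with the least first-place weight among those remaining.
- *Plurality with runoff.* The two candidates with the most first-place weight meet in a majority vote.
- *Cup.* Fix a *balanced* binary tree with $m$ leaves, meaning that leaf depths differ by at most one. A *schedule* is a bijection from candidates to leaves. Each inner node is a majority vote, or *match*, between the winners of its children. In the *regular cup* the schedule is known in advance. In the *randomized cup* it is drawn uniformly after the vote.

The *halves* of a tree are the two subtrees below its root. The *side cups* of a candidate are the subtrees hanging off the path from its leaf to the root. A candidate wins the cup exactly when it wins against the winner of each of its side cups.

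## 3 Manipulating an election

**Definition 1** In CONSTRUCTIVE CW-MANIPULATION the input is a list $S$ of weighted votes, the weights of a coalition, and a candidate $p$. The question is whether the coalition can vote so that $p$ wins. For the randomized cup, $p$ must win with probability greater than a given rational $r$.

**Definition 2** In DESTRUCTIVE CW-MANIPULATION a candidate $h$ is given instead, and the coalition must keep $h$ from winning. For the randomized cup, $h$ must win with probability less than $r$.

Ties go against the coalition, as in [4] and in the proofs of [3]. Thus, on a given schedule, its goal must be reached *surely*, that is, however ties are resolved. The convention matters: if sharing the top score counted as winning, constructive manipulation of Copeland would be NP-complete with three candidates [6].

We say that $x$ *can beat* $y$ if $x$ beats $y$ when every manipulator ranks $x$ above $y$. If $x$ beats $y$ under some coalitional vote, then $x$ can beat $y$.

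## 4 Complexity of manipulation

**Theorem 1** *Let ties go against the coalition.* CONSTRUCTIVE CW-MANIPULATION *is* NP-*complete*

- *for Borda, veto, STV and plurality with runoff, for each fixed $m\ge3$;*
- *for Copeland and maximin, for each fixed $m\ge4$;*
- *for the randomized cup, for each fixed $m\ge7$ and each balanced tree.*

DESTRUCTIVE CW-MANIPULATION *is* NP-*complete*

- *for STV and plurality with runoff, for each fixed $m\ge3$;*
- *for the randomized cup, for each fixed $m\ge7$ and each balanced tree.*

*Below these thresholds the problems are in* P. *For those of the nine protocols missing from a list, the corresponding problem is in* P *even when $m$ is part of the input.*

For fixed $m$, membership in NP is clear: guess the votes, then examine the constantly many schedules and tie resolutions. With two candidates every protocol is plurality. Theorems 2–11 prove the remaining assertions.

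### 4.1 Constructive manipulation

#### 4.1.1 Hardness results

**Definition 3** PARTITION asks whether positive integers $k_1,\dots,k_n$ with sum $2K$ can be split into two parts of sum $K$. It is NP-complete [9].

In every reduction the manipulators have weights $k_1,\dots,k_n$. Two disjoint groups of manipulators, each of weight at least $K$, therefore give a partition. Candidates not named in a construction are *extras*. We allow halves and thirds as weights in $S$, since all weights can finally be multiplied by 6.

We may prescribe arbitrary antisymmetric integer margins $D_S$ for $S$, by McGarvey's device [10]. Indeed, the votes $(x,y,z_1,\dots,z_{m-2})$ and $(z_{m-2},\dots,z_1,x,y)$, each of weight $w/2$, add $w$ to $D_S(x,y)$ and cancel on all other pairs.

**Theorem 2** *Constructive manipulation of Borda and veto is* NP-*hard for each $m\ge3$.*

**Proof.** Put $L=2K(\alpha_1-1)+K-1$. Choose $S$ so that $a$ and $b$ each lead $p$ by $L$ points and the extras trail $p$. For veto, let weight $K-1$ veto $p$ and weight $K$ veto each extra. For Borda, use $(a,b,p,\dots)$ and $(b,a,p,\dots)$, each with weight $L/3$.

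A unit of weight gains $p$ at most $\alpha_1$ points on $a$, and at most $\alpha_1-1$ unless it ranks $a$ last. So if $p$ wins, coalition weight at least $K$ ranks $a$ last. The same holds for $b$, which gives a partition. Conversely, if the parts of a partition vote $(p,\dots,a,b)$ and $(p,\dots,b,a)$, then $p$ gains $L+1$ on both rivals and wins. ∎

**Theorem 3** *Constructive manipulation of STV and plurality with runoff is* NP-*hard for each $m\ge3$.*

**Proof.** Let $S$ contain $(p,h,b)$ and $(b,h,p)$ with weight $3K$ each, and $(h,p,b)$ with weight $4K-\frac12$. Extras are ranked last. They hold first-place weight at most $2K$, so STV deletes them first and they never enter a runoff.

If $h$ reaches the last two, it receives at least $7K-\frac12$ of the total $12K-\frac12$ and wins. To exclude $h$, both $p$ and $b$ need coalition weight at least $K$ in the round that selects the last two. So *without a partition, $h$ surely wins*. With a partition, let one part rank $p$ first and the other $b$. Then $h$ is excluded, its votes pass to $p$, and *$p$ surely wins*. ∎

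**Lemma 1** *Let $\theta$ be an integer, and let $D_S(a,b)=\theta+1-2K$ and $D_S(b,c)=D_S(c,a)=\theta+1$. None of $D(a,b),D(b,c),D(c,a)$ can equal $\theta$. The coalition can make all three exceed $\theta$ if and only if there is a partition.*

**Proof.** If coalition weight $w$ ranks $x$ above $y$, then $D(x,y)=D_S(x,y)+2w-2K$. Parity gives the first claim. All three margins exceed $\theta$ exactly when every manipulator ranks $a$ above $b$, weight at least $K$ ranks $b$ above $c$, and weight at least $K$ ranks $c$ above $a$. The last two groups are then disjoint, by transitivity. Conversely, the parts of a partition can vote $(a,b,c)$ and $(c,a,b)$. ∎

**Theorem 4** *Constructive manipulation of maximin and Copeland is* NP-*hard for each $m\ge4$.*

**Proof.** Let $p,a,b,c$ beat each extra by $5K$ in $S$.

For maximin, use Lemma 1 with $\theta=2K$, and let $a,b,c$ each beat $p$ by $4K$ in $S$. Extras score at most $-3K$. The score of $p$ is at most $-2K$, with equality when the coalition ranks $p$ first. So $p$ can win exactly when each of $a,b,c$ can simultaneously be made to lose to someone by more than $2K$. The only margins that can do this are $D(a,b),D(b,c),D(c,a)$, and Lemma 1 applies.

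For Copeland, let $p$ beat $a$ and $b$, let both of these beat $c$, and let $c$ beat $p$, all by $3K$ in $S$. Put $D_S(a,b)=0$. Only the result between $a$ and $b$ is open, and a winner of that pair draws level with $p$. So $p$ surely wins exactly when $a$ and $b$ tie, which can be arranged exactly when there is a partition. ∎

For the cup, fix a winner for every pair of candidates except the three pairs among $a,b,c$. Given winners for those three pairs, let $j$ count how many of "$a$ beats $b$", "$b$ beats $c$" and "$c$ beats $a$" hold. We say that the fixed results *reward the cycle* if $p$ wins exactly $N+j\delta$ schedules, for constants $N$ and $\delta>0$.

**Lemma 2** *For seven candidates there are results that reward the cycle.*

**Proof.** Let $p$ beat $a,b,c$ and lose to $d,e,f$. Let $d$ beat $e$, $e$ beat $f$, and $f$ beat $d$. Among $d,e,f$, let $a$ beat only $d$, $b$ only $e$, and $c$ only $f$.

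Suppose that $p$ wins a schedule in which $a$ meets $b$. At most two of $a,b,c$ go on to meet $p$, so $p$ has the bye, and its side cups have two and four leaves. One contains $a$ and $b$, so $c$ wins the other, which must be $(cf)$. In particular, there is no second match among $a,b,c$.

If $a$ meets $b$ in the final of their side cup, the result is immaterial to $p$. Otherwise that side cup is $((ab)(de))$, and $p$ wins exactly when $a$ beats $b$. So letting $a$ beat $b$ gains a fixed positive number $\delta$ of schedules, whatever the other two open results are. The symmetry $(a\,b\,c)(d\,e\,f)$ gives the same gain for the other two pairs. ∎

**Theorem 5** *Constructive manipulation of the randomized cup is* NP-*hard for each $m\ge7$ and each balanced tree.*

**Proof.** Take results that reward the cycle, from Lemma 2 or, if $m>7$, from Lemma 4 in Section 4.3. Give them margin $3K$ in $S$, so that the coalition cannot alter them. On $a,b,c$ use Lemma 1 with $\theta=0$. There are no ties, and $p$ wins with probability greater than $(N+2\delta)/m!$ exactly when $j=3$. This is attainable exactly when there is a partition. ∎

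#### 4.1.2 Easiness results

For fixed $m$, the $m!$ unanimous votes can all be tested in polynomial time. The next two theorems therefore give membership in P.

**Theorem 6** *In Copeland or maximin with three candidates, a coalition that can make $p$ win can do so unanimously.*

**Proof.** Take a successful manipulation and move $p$ to the top of each vote. This does not lower the score of $p$ or raise any other score.

The rivals can be named so that $D(p,a)>0$ and $D(a,b)\ge0$. To see this, choose names with $D(a,b)\ge0$, and suppose that $D(p,a)\le0$. In maximin, $a$ then scores at least 0 and $p$ at most 0, which is impossible. In Copeland the scores sum to zero, so $p$ scores at least 1. Hence $p$ ties $a$ and beats $b$, and $a$, which scores less than $p$, ties $b$. Now swap the names.

Let everyone vote $(p,a,b)$. Only the pair $a,b$ changes, and in favor of $a$. So the score of $p$ is unchanged and that of $b$ does not rise. The maximin score of $a$ remains $D(a,p)$, and its Copeland score is at most 0. Thus $p$ still wins. ∎

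The next lemma is the main step for the cup.

**Lemma 3** *Divide at most five candidates into two sides, friends and enemies, and fix any coalitional votes, called the old votes. There is a ranking $O$ of these candidates with the following property. Every cup of height at most 2 on some of them that is surely won by a friend under the old votes is surely won by a friend when all manipulators follow $O$.*

**Proof.** Join a friend to an enemy if the friend can beat that enemy. Let $\Gamma(x)$ be the set of neighbors of $x$ in this undirected bipartite graph. For $x,y$ on the same side, draw an arc $x\to y$ if $x$ beats $y$ under the old votes and $\Gamma(x)\not\subseteq\Gamma(y)$.

*The arcs are acyclic.* A cycle has at least three vertices, all on one side, so the other side has at most two members. For $x$ on the cycle, the outgoing arc shows that $\Gamma(x)$ is nonempty, and the incoming arc shows that it is not the whole other side. So the other side has two members, the cycle is a triangle, and its vertices give three different one-element subsets of a two-element set. This is impossible.

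Let $O$ rank all friends above all enemies, and $x$ above $y$ whenever $x\to y$.

*This ranking works.* A cup of height 0 is trivial. Otherwise each half is a leaf or a single match. If $y$ is a possible winner of a half under $O$, then that half has a possible winner $x$ under the old votes such that

$$x \text{ is an enemy and } y \text{ a friend,}\quad\text{or}\quad x,y \text{ are on the same side and } \Gamma(x)\subseteq\Gamma(y). \tag{$*$}$$

Indeed, take $x=y$ if possible. If not, the opponent $x$ of $y$ beats $y$ under the old votes but not under $O$. So $O$ ranks $y$ above $x$, which gives $(*)$.

Suppose that under $O$ an enemy $y'$ wins the final against $y$. Choose $x'$ and $x$ for them by $(*)$. Then $x'$ is an enemy. A final between $x$ and $x'$ is possible under the old votes, so $x$ is a friend who beats $x'$. Hence $x\in\Gamma(x')\subseteq\Gamma(y')$. By $(*)$ again, $y$ is a friend and $y'\in\Gamma(x)\subseteq\Gamma(y)$. So $y$ can beat $y'$, and under $O$ it does. This is a contradiction. ∎

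**Theorem 7** *In the randomized cup with at most six candidates, for any coalitional votes there is one unanimous vote under which $p$ surely wins every schedule that it surely won before.*

**Proof.** Call a rival a friend if $p$ can beat it, and an enemy otherwise. Take $O$ from Lemma 3 and let everyone vote $(p,O)$. The tree has height at most 3, so side cups have height at most 2. If $p$ surely won a schedule before, each of its side cups was surely won by a friend. This remains true, and $p$ now beats every friend. ∎

**Theorem 8** *Constructive manipulation of plurality and the regular cup is in* P *for any number of candidates.*

**Proof.** For plurality, let everyone rank $p$ first.

For the cup, call a choice of winners for the successive matches a *feasible run* if each winner can beat the corresponding loser. The winners of feasible runs are computed from the leaves upward: keep a candidate from one child if it can beat some candidate kept at the other.

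Any vote of a nonempty coalition permits a feasible run, obtained by resolving each tie against the preference of the first manipulator. Conversely, the winner–loser pairs of a feasible run form a tree. So one ranking respects them all, and casting it unanimously forces that run. Thus $p$ can be made to win exactly when it wins a feasible run. If the coalition is empty, the same computation with "beats or ties" lists the possible winners. ∎

### 4.2 Destructive manipulation

#### 4.2.1 Hardness results

**Theorem 9** *Destructive manipulation is* NP-*hard for STV and plurality with runoff for each $m\ge3$, and for the randomized cup for each $m\ge7$ and each balanced tree.*

**Proof.** In the instance of Theorem 3, $h$ can be kept from winning exactly when there is a partition. For the cup, use the instance of Theorem 5 with $h=p$, but exchange $b$ and $c$ when applying Lemma 1. The winning probability is less than $(N+\delta)/m!$ exactly when $j=0$. This is attainable exactly when there is a partition. ∎

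#### 4.2.2 Easiness results

**Theorem 10** *Destructive manipulation of the randomized cup is in* P *for $m\le6$.*

**Proof.** The candidate $h$ surely loses a schedule exactly when, in some side cup of $h$, every possible winner beats $h$. Call a rival a friend if it can beat $h$, and take $O$ from Lemma 3. Under the unanimous vote $(O,h)$, such a side cup is still surely won by a friend, and every friend beats $h$. So it suffices to test unanimous votes. ∎

**Theorem 11** *Destructive manipulation of plurality, Borda, veto, Copeland, maximin and the regular cup is in* P *for any number of candidates.*

**Proof.** In the first five protocols, the coalition needs some $x$ to outscore $h$. The unanimous vote $(x,\dots,h)$ maximizes the score of $x$ and minimizes that of $h$, so test one such vote for each $x$. For the regular cup, the proof of Theorem 8 shows that a nonempty coalition succeeds exactly when some feasible run has a winner other than $h$. That proof also covers the empty coalition. ∎

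### 4.3 Randomized cups with more than seven candidates

The least hard number of candidates is now established in every case. It remains to extend Lemma 2 to larger trees. The reduction in [4] is for exactly seven candidates, and the extension is not automatic, because extra candidates change the brackets in which the original seven meet.

For the induction we allow a list of trees, with repetitions, and add up the numbers of schedules over the list.

**Lemma 4** *For every nonempty finite list of balanced trees with the same number $m\ge8$ of leaves, there are results that reward the cycle.*

**Proof.** *Reduction to $m\le15$.* Let $m\ge16$, and let $z$ be the largest size of a half of a listed tree. List the halves opposite the halves of size $z$. They have $m-z\ge8$ leaves, so induction supplies results for them.

Add a set $Z$ of $z$ candidates, one of whom, $q$, beats the rest of $Z$. Let members of $Z$ beat all old candidates, except that $p$ beats $q$. A side cup of $p$ that meets $Z$ is won from $Z$. So if $p$ wins, all of $Z$ lies in one side cup, and by the choice of $z$ it fills a half. Thus $p$ wins exactly when $Z$ fills one half and $p$ wins the other. This multiplies $N$ and $\delta$ by $z!$.

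*Construction for $8\le m\le15$.* All leaves have depth 3 or 4, and each tree has a leaf of depth 3. To the results of Lemma 2 add a candidate $g$ who loses to $p$, and $m-8$ extras who beat $p$. All these new candidates lose to $a,\dots,f$. If some listed tree has two sibling leaves of depth 3, let $g$ lose to every extra. Otherwise let $g$ beat every extra. Results among extras are arbitrary.

Since $p$ beats four candidates and needs at least three victories, a winning schedule has at most one match among $a,b,c$. By symmetry, as in Lemma 2, the count is $N+j\delta$, where $\delta$ is the net gain from letting $a$ beat $b$. We must show that $\delta>0$.

If $p$ wins and $a$ meets $b$, then $p$ has depth 3, and one side cup is won by $g$ and contains only $g$ and extras. Fix the leaf of $p$ and such a side cup with its contents. The rule for $g$ ensures that such a choice exists, and that neither remaining side cup is a single leaf. These two hold $a,\dots,f$. One has $s$ leaves and height at most 2. The other has height at most 3 and halves of $u$ and $v$ leaves. Here $s,u,v\in\{2,3,4\}$. We show that every such choice contributes positively to $\delta$.

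*The count.* Extras act as byes in these two cups, so we suppress them. The match between $a$ and $b$ matters only if its winner plays again before meeting $p$. If $a$ wins it, then $a$ must next beat $d$, and $e$ must fall to $b$ or $d$. If $b$ wins it, then $b$ must next beat $e$, and $d$ must fall to $a$ or $f$. In both cases $f$ must fall to $c$ or $e$. This leaves the following pairs of brackets.

| $a$ beats $b$ | $b$ beats $a$ |
|---|---|
| $((a(be))d)$ and $(cf)$ | $(((ad)b)e)$ and $(cf)$ |
| $((ab)(d(ef)))$ and $c$ | $((ab)(e(fd)))$ and $c$ |
| $((ab)(de))$ and $(cf)$ | $((ab)e)$ and $(c(fd))$ |
| $((a(b(ef)))d)$ and $c$ | $(((ad)b)(ef))$ and $c$ |

In each of the first two rows the shapes agree, so the contributions cancel. The last entry on the left has height 4 and cannot occur.

The other three entries have sizes $(4,2)$, $(3,3)$ and $(5,1)$. On six leaves inducing the right shape, they can be placed in 16, 8 and 4 ways respectively. The contribution is therefore a positive multiple of $4A-2B-C$, where the numbers of suitable sets of six leaves are

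$$A=\tbinom s2\left[\tbinom u2\tbinom v2+\tbinom u4+\tbinom v4\right]+\tbinom s4\tbinom{u+v}2,\qquad B=\tbinom s3\tbinom{u+v}3,\qquad C=s\left[\tbinom u3\tbinom v2+\tbinom u2\tbinom v3\right].$$

All values of $4A-2B-C$ are positive:

| $u,v$ | 2, 2 | 2, 3 | 2, 4 | 3, 3 | 3, 4 | 4, 4 |
|---|---|---|---|---|---|---|
| $s=2$ | 4 | 10 | 20 | 24 | 40 | 56 |
| $s=3$ | 4 | 13 | 32 | 50 | 104 | 200 |
| $s=4$ | 16 | 28 | 52 | 92 | 188 | 384 |

Hence $\delta>0$. ∎

## 5 Conclusions and future research

The table gives the number of candidates from which weighted coalitional manipulation is NP-complete when ties go against the coalition. "Never" means that the problem is in P for any number of candidates. The starred entry was left open in [3], and we know of no earlier proof of it.

| Protocol | Constructive | Destructive |
|---|---|---|
| STV, plurality with runoff | 3 | 3 |
| Borda, veto | 3 | never |
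| Copeland, maximin | 4 | never |
| randomized cup | 7 | 7* |
| regular cup, plurality | never | never |

The proof explains the number seven. In a cup, a coalition needs to split its votes only to maintain a cycle of pairwise results. That takes three candidates on one side. With six candidates in all, at most two are left for the other side, and they are too few to make every result on the cycle useful.

Since Theorems 7 and 10 compare outcomes schedule by schedule, they hold for every explicitly given distribution over schedules. It would be interesting to know which nonuniform distributions make seven candidates hard, and whether Lemma 4 has a proof without a finite count.
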